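# The Price of Honest Mistakes in Collaborative Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the billboard model of reputation systems due to Awerbuch, Patt-Shamir, Peleg and Tuttle. In it, $n$ players look for a good object, an $\alpha$ fraction of them are honest, and the rest are Byzantine. Those authors remark that their algorithm also tolerates a few erroneous votes by honest players. We determine what such votes cost when an adversary places them. In our formalization each honest player may be misled into accepting a bad object up to $f$ times, and stops searching until it learns of the mistake. The cost is the expected number of rounds spent searching, averaged over the honest players.

For one good object among $n$, with $\alpha\ge n^{-1/2}$ and $1\le f\le \ln n$, we prove that the optimal cost is
$$\Theta\left(\frac{\ln n}{\ln\left(1+\alpha\ln n/f\right)}\right).$$
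It is $(1\pm o(1))\ln n/\ln\ln n$ for constant $\alpha$ and $f$, even if all players are honest. It is $(1\pm o(1))\ln n/\alpha$ for $f\ge\ln n$ and $\alpha\ge n^{-o(1)}$. The lower bounds allow unlimited communication and shared randomness, while the optimal order is attained with positive votes alone. In the original error-free model, our algorithm meets the known $\Omega(1/\alpha)$ lower bound for one good object among $n$ whenever $\alpha\le 1/\ln n$.

## 1 Introduction

A favorable review on a site such as eBay can be wrong for two reasons. Its author may be lying, or its author may have been fooled. The second kind of review cannot be removed by finding out whom to trust. This paper measures the damage done by the two kinds together.

### 1.1 The model

Awerbuch, Patt-Shamir, Peleg and Tuttle [6] consider $n$ players, of whom $\alpha n$ are honest, and $m$ objects, of which $\beta m$ are good. In each round a player may probe one object and write on a public billboard, and it stops once it has found a good object. Their algorithm DISTILL takes expected time
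$$O\left(\frac1{\alpha\beta n}+\frac1\alpha\cdot\frac{\log n}{\Delta}\right),\qquad \Delta=\log\left(\frac1{1-\alpha}+\log n\right),\tag{1}$$
and they prove a lower bound of $\Omega\left(\frac1{\alpha\beta n}+\min\{\frac1\alpha,\frac1\beta\}\right)$.

Section 4.1 of [6] turns to honest players who sometimes vote for bad objects. It states, without proof and without fixing how errors arise, that (1) survives if each player has $o(1/(1-\alpha))$ votes and one vote of each honest player is correct.

We study the worst-case version of this question. The adversary may make an honest player *accept* a bad object that it probes. The player then acts as any successful player does, and stops probing. It resumes when the adversary lets it discover the error. An integer $f$ bounds the errors of each honest player. A value $f<1$ means that at most $fn$ honest players err, once each. The cost is the expected number of rounds spent searching, averaged over the honest players.

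### 1.2 Our results

Suppose that one of $m\ge n$ objects is good, $\alpha\ge n^{-1/2}$, and $f\ge\max\{1-\alpha,1/n\}$. The last condition always holds for $f\geq 1$. We show that the optimal cost is
$$\Theta\left(\frac m{\alpha n}+\frac{\ln n}{\ln\left(1+\alpha\ln n/\min\{f,\ln n\}\right)}\right).\tag{2}$$
The lower bound is Theorem 2. The upper bounds are Corollary 7 and Theorem 12. In two ranges we also find the leading constant. Here are some cases with $m=n$.

| Parameters | Optimal cost |
|---|---|
| constant $\alpha\le1$, constant $f\ge1$ | $(1\pm o(1))\ln n/\ln\ln n$ |
| $\Omega(1)\le\alpha<1$, $f=1-\alpha$ | $\Theta(\log n/\Delta)$ |
| $\alpha\ge n^{-1/2}$, $\max\{1,\alpha\ln n\}\le f\le\ln n$ | $\Theta(f/\alpha)$ |
| $\alpha\ge n^{-o(1)}$, $f\ge\ln n$ | $(1\pm o(1))\ln n/\alpha$ |

These bounds have four consequences for [6].

- By the second row, for $m=n$ and $\alpha=\Omega(1)$ the bound (1) is optimal, including its dependence on $\Delta$, once there may be as many honest errors as dishonest players.
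- The remark on erroneous votes fails in our error model, and no other algorithm can restore it. For $m=n$ and $\alpha=1-n^{-1/2}$, the bound (1) is constant. Yet one error per player forces cost $(1-o(1))\ln n/\ln\ln n$.
- The conclusion of [6] asks whether negative reports or a notion of trust can help. Throughout the range of (2), they save at most a constant factor.
- Our algorithm improves (1) for small $\alpha$ even without errors. For $\beta\le\alpha\le1/\ln n$ it matches the lower bound of [6] (Corollary 13). We do not close the error-free gap for larger $\alpha$.

To see the idea of the lower bound, let $m=n$ and $\alpha=f=1$. Every bad object starts out disguised as a good one, and keeps its disguise in each round with probability $\delta=1/\ln n$. However a probe is chosen, it meets a disguise with probability at most $\delta$. So few players are fooled in the first $\ln n/\ln\ln n$ rounds. After $t$ rounds, however, about $n\delta^t$ bad objects have behaved exactly like the good one. For $\alpha<1$ we let each object appeal to its own random set of about $\alpha n$ players, any one of which could be the honest set.

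The algorithm follows recent votes in preference to old ones, so each false vote does a bounded amount of harm. This works while many honest players are finding good objects. A second rule, based on squared vote counts, covers the rounds in which few are.

### 1.3 Related work

The billboard model was introduced in [4], where mixing random probes with the advice of random players gives total cost $O(1/\beta+n\log n)$. It was applied to recommendation systems in [5]. The algorithm in our Section 5.1 is a small variant of that rule. We know of no earlier treatment of adversarially placed honest errors in this model beyond the remark in [6].

Several neighboring problems have been studied. Awerbuch and Kleinberg [3] bound the regret of honest agents who share experience with dishonest ones. DSybil [10] bounds the loss of a user of a recommendation system under a sybil attack. Augustine et al. [2] study Byzantine peers who query an external array, including the problem of finding a 1 in it. Their array answers honest peers correctly.

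We borrow several techniques. Nested random sets are a standard way to prove round lower bounds; see, for example, [8]. For $\alpha=1$ and unlimited errors, our construction is a form of the harmonic lower bound for uniform task systems [7]. The recency rule is a batched version of the linear reward–inaction scheme for learning automata [9]. The squared-count rule adapts the polynomial forecaster of Audibert and Bubeck [1]. All proofs below are self-contained.

## 2 Model

There are $n\ge3$ players and $m$ objects, of which $\beta m\ge1$ are good. A set of exactly $\alpha n\geq 1$ players, fixed before the execution, is honest.

### 2.1 System environment

As in [6], the billboard is append-only, and posts carry reliable names and timestamps. A player is either *active* or *holds* an object. Initially all players are active. A round has four steps.

1. Each active player may probe one object.
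2. Each probing player accepts or rejects its object. A player that accepts now holds the object.
3. Some holders may be *released*, and become active again.
4. Players post on the billboard.

All players see the same billboard at the start of a round. Holders may post but do not probe. Section 3.1 considers dropping this restriction.

### 2.2 Error model

An honest player always accepts a good object, and is never released from it. When it probes a bad object, the adversary decides whether it accepts. Such an acceptance is an *error*. The adversary also decides when, if ever, the player is released.

The error bound $f$ lies in $[1/n,1)\cup\{1,2,\dots,\infty\}$. Each honest player makes at most $\lceil f\rceil$ errors. If $f<1$, there are also at most $fn$ errors in total.

### 2.3 Player models and cost

Our algorithms use private coins. They work against an adversary that sees all coin flips made so far, controls the errors and releases, and posts anything for the dishonest players. Our lower bounds also apply to algorithms that know all parameters, share a random string, and hold an arbitrary finite conversation in Step 4.

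The cost of a player is the number of rounds that it begins active. The *cost of an algorithm* is the expected average cost of the honest players, for the worst instance and adversary.

Averaging is necessary when $f\ge1$. The adversary can have every player but one accept its first probe and hold it forever, which leaves the last player with no information. Section 5.2 bounds the cost of each player when at most half of the honest players are misled at any time.

**Notation 1** *Let*
$$\varphi=\min\{f,\ln n\},\qquad \lambda=\frac{\alpha\ln n}{\varphi},\qquad \Psi=\frac{\ln n}{\ln(1+\lambda)}=\frac\varphi\alpha\cdot\frac{\lambda}{\ln(1+\lambda)}.$$

Since $\varphi\le\ln n$ and $\lambda/(1+\lambda)\le\ln(1+\lambda)\le\lambda$, we have
$$\lambda\ge\alpha,\qquad \Psi\ge\frac\varphi\alpha,\qquad \frac{\alpha\Psi}{1+\lambda}\le\varphi\cdot\min\left\{1,\frac1{\ln(1+\lambda)}\right\}.\tag{3}$$
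Limits are taken as $n\to\infty$, and the other parameters may depend on $n$.

## 3 Lower Bounds

**Theorem 2** *Suppose that exactly one of $m\ge n$ objects is good. Every algorithm has cost*

1. *$\Omega\left(\frac m{\alpha n}+\Psi\right)$, if $\alpha\ge n^{-1/2}$;*
2. *at least $(1-o(1))\Psi$, if $f\ge n^{-o(1)}$ and $\lambda\to\infty$;*
3. *at least $(1-o(1))\frac{\ln n}\alpha$, if $f\ge\ln n$ and $\alpha\ge n^{-o(1)}$.*

All three parts come from one construction. Its parameters are a density $\rho\in(0,1]$, a survival probability $\delta\in(0,1)$, and integers $1\le T\le R$ and $1\le a\le\lceil f\rceil$.

A *table* consists of the following independent random variables.

- Each object $j$ has a lifetime $L_j\in\{0,\dots,R\}$, with $\mathbf P[L_j\ge t]=\delta^t$ for $0\le t\le R$. We call $j$ *alive in round $t$* if $L_j\ge t$.
- Each player $p$ and object $j$ have a bit $B_{pj}$, equal to 1 with probability $\rho$.

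In the *reference run* on a table, all $n$ players follow the algorithm for $R$ rounds. A probe of $j$ by $p$ is accepted exactly when $j$ is alive and $B_{pj}=1$. In Step 3, a holder is released if its object is not alive in that round and it has accepted fewer than $a$ times.

The reference run has neither a good object nor an honest set. We show that it is slow, and then plant both in it. Define
$$e_1=\mathbf P[\mathrm{Bin}(T,\rho\delta)\ge a],\qquad e_2=\mathbf P[\mathrm{Bin}(R-T,1-\delta)<a],$$
$$e_3=\begin{cases}R\rho\delta/f&\text{if }f<1,\\0&\text{otherwise,}\end{cases}\qquad e_4=(m\rho\delta^R)^{-1/2},\qquad e_5=\mathbf P[\mathrm{Bin}(n,\rho)<\alpha n].$$

**Proof of Theorem 2:** By Lemma 4 below, the cost is at least $T(1-e_1-\dots-e_5)$. It remains to choose parameters.

*Part 1.* First let the good object be uniformly random, with no errors and silent dishonest players. In $\lfloor m/(2\alpha n)\rfloor$ rounds the honest players try at most $m/2$ objects, so with probability at least $1/2$ none of them succeeds. This gives the term $\Omega(m/(\alpha n))$, as in [6].

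Every algorithm has cost at least 1, so for the second term we may assume that $\Psi$ exceeds a large constant. Then $n$ is large too, because $\Psi\le2\sqrt n\ln n$. Take
$$\rho=\min\{1,2\alpha\},\quad\delta=\frac1{1+\lambda},\quad R=\lfloor\Psi/4\rfloor,\quad T=\lfloor\Psi/400\rfloor,\quad a=\lceil10\rho\delta T\rceil.$$
By (3), $\rho\delta\Psi\le2\varphi$. Hence $a\le\lceil f\rceil$ and $e_3\le1/2$. Markov's inequality gives $e_1\le1/10$.

The binomial variable in $e_2$ has mean
$$M\ge\frac{\Psi\lambda}{5(1+\lambda)}\ge\frac{\min\{\Psi,\ln n\}}{10},$$
where we used $\Psi\lambda\ge\ln n$ in the case $\lambda<1$. Since $\alpha\le\lambda$, we have $a\le1+M/4\le M/2$. Chebyshev's inequality now gives $e_2\le4/M$, and also $e_5\le2/(\alpha n)$. Finally, $\delta^R\ge n^{-1/4}$ gives $e_4\le n^{-1/8}$. The five terms sum to at most $3/4$, so the cost is at least $T/4$.

*Part 2.* Here $\varphi=f$ for large $n$, $\alpha\ge n^{-o(1)}$, $\Psi\to\infty$, and $f=o(\Psi)$. Fix $0<\epsilon<1/4$. Keep $\rho$ and $\delta$, and take
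$$R=\lfloor(1-\epsilon)\Psi\rfloor,\qquad T=\lfloor(1-2\epsilon)\Psi\rfloor,\qquad a=\lceil f\rceil.$$
By (3) and Markov's inequality, $e_1$ and $e_3$ are at most $2/\ln(1+\lambda)=o(1)$. The mean in $e_2$ is $(1+o(1))\epsilon\Psi$ while $a=o(\Psi)$, so $e_2=o(1)$. Also $m\rho\delta^R\ge\alpha n^\epsilon\to\infty$, so $e_4=o(1)$, and $e_5=o(1)$ as before. The cost is at least $(1-2\epsilon-o(1))\Psi$ for every such $\epsilon$.

*Part 3.* Fix $0<\epsilon<1/4$. Take $\rho=\min\{1,(1+\epsilon)\alpha\}$, $\delta=e^{-\epsilon\alpha}$, and
$$R=\left\lfloor\frac{(1-\epsilon)\ln n}{\epsilon\alpha}\right\rfloor,\qquad T=\left\lfloor\frac{(1-4\epsilon)\ln n}\rho\right\rfloor,\qquad a=\lceil(1-3\epsilon)\ln n\rceil.$$
The mean in $e_1$ is at most $(1-4\epsilon)\ln n$. Since $1-\delta\ge\epsilon\alpha(1-\epsilon/2)$ and $T\le\ln n/\alpha$, the mean in $e_2$ is at least $(1-\frac52\epsilon)\ln n-1$. So $e_1$, $e_2$ and $e_5$ are $o(1)$ by Chebyshev's inequality. Moreover $e_3=0$ and $m\rho\delta^R\ge\alpha n^\epsilon\to\infty$. The cost is at least $(1-o(1))T$, and $\epsilon$ was arbitrary. □

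We now analyze the reference run. Let $\mathcal E_p$ be the event that player $p$ is active in at least $T$ rounds and, if $f<1$, that there are at most $fn$ acceptances in all.

**Lemma 3** *In the reference run, $\mathbf P[\mathcal E_p]\ge1-e_1-e_2-e_3$ for every player $p$.*

**Proof:** Fix a round $t\le R$. Condition on the coins of the algorithm, on $\min\{L_j,t-1\}$ for all $j$, and on the bits of all pairs probed before round $t$. This determines the run up to and including the choice of probes in round $t$. We make two observations.

First, if $p$ is active, it accepts with conditional probability at most $\rho\delta$. Suppose it probes $j$. If it has probed $j$ before, then it either rejected $j$ or was released from $j$, and in both cases it rejects now. Otherwise acceptance requires that a fresh bit be 1 and that $j$ survive one more round.

Second, if $p$ holds $j$ and has accepted fewer than $a$ times, it is released with conditional probability $1-\delta$. This is because $j$ must have been alive in round $t-1$.

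Now suppose that $p$ is active in fewer than $T$ rounds. One possibility is that it accepts $a$ times in these rounds. By the first observation and stochastic domination, this has probability at most $e_1$. Otherwise $p$ spends more than $R-T$ rounds as a holder with fewer than $a$ acceptances, and fewer than $a$ of the first $R-T$ such rounds end in a release. By the second observation, this has probability at most $e_2$.

Lastly, the expected number of acceptances by all players is at most $nR\rho\delta$. Markov's inequality gives the term $e_3$. □

**Lemma 4** *With one good object, every algorithm has cost at least $T(1-e_1-\dots-e_5)$.*

**Proof:** The adversary picks a player $p^*$ and an object $x$, uniformly and independently, and makes $x$ the good object. It draws a table conditioned on $L_x=R$ and $B_{p^*x}=1$.

Let $K=\{p:B_{px}=1\}$. The event $|K|<\alpha n$ has probability at most $e_5$, and on it the adversary picks any honest set and does nothing further. Otherwise the honest set $H$ consists of $p^*$ and a uniformly random set of $\alpha n-1$ other members of $K$.

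For $R$ rounds the adversary reproduces the reference run. Dishonest players run the algorithm on the outcomes given by the table. Honest players are misled and released as the table prescribes. If $f<1$, the adversary stops causing errors once it has caused $\lfloor fn\rfloor$ of them. At the end of round $R$ it releases all misled players and causes no more errors.

This strategy is legal. Every honest player has $B_{px}=1$ and $x$ is always alive, so the table treats $x$ as a good object for the honest players. Each of them errs at most $a\le\lceil f\rceil$ times. On the event $\mathcal E_{p^*}$ the bound $fn$ never interferes, so $p^*$ has cost at least $T$.

When $|K|\ge\alpha n$, the probability of any choice of $(p^*,x,\text{table},H)$ is the same for every $p^*\in H$. The execution depends only on $x$, the table, $H$ and the coins. Given these, $p^*$ is therefore uniform in $H$. It follows that the expected average cost is at least $T(\mathbf P[\mathcal E_{p^*}]-e_5)$.

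Finally, condition on $p^*=p$, and let
$$W=|\{j:L_j=R,\ B_{pj}=1\}|,\qquad\mu=m\rho\delta^R.$$
Summing over $x$ shows that the planted table has density $W/\mu$ with respect to the unconditioned one. For the unconditioned table, $W$ is binomial with mean $\mu$, so $\mathbf E|W/\mu-1|\le\mu^{-1/2}=e_4$. Thus planting changes the probability of $\mathcal E_p$ by at most $e_4$, and Lemma 3 completes the proof. □

### 3.1 Holders that keep probing

Theorem 2 uses the rule that holders do not probe. Without it, a player who had used up its errors would be a reliable tester. If errors are limited only in total, the rule is not needed for the following bound.

**Theorem 5** *Let $\alpha=1$, and let one of $m\ge n$ objects be good. Suppose that every player may probe in every round, and that the adversary may make $fn$ probes of bad objects look good in total, where $n^{-o(1)}\le f=o(\ln n)$. For every fixed $\epsilon\in(0,1)$ there is a randomized choice of instance and adversary under which, for every algorithm, any given player probes the good object within $(1-\epsilon)\Psi$ rounds with probability $o(1)$.*

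**Proof:** Take $\rho=1$, $\delta=1/(1+\lambda)$ and $R=\lfloor(1-\epsilon)\Psi\rfloor$, so that $\mu=m\delta^R\ge n^\epsilon$. Plant $x$ as in Lemma 4. Let alive objects look good for as long as the budget lasts.

Consider the run that ignores the budget. On an unconditioned table, each probe looks good with probability at most $\delta$. On the planted table the budget is therefore exceeded with probability at most $R\delta/f+\mu^{-1/2}$, which is $o(1)$ by (3).

The probability of a planted pair $(x,\text{table})$ is at most $1/\mu$ times the unconditioned probability of the table. For each table and choice of coins, a player probes at most $R$ objects. So it probes $x$ with probability at most $R/\mu=o(1)$. □

## 4 A Matching Algorithm For Few Errors

This section presents Algorithm SIFT for the case $f\le\ln n$; see Figure 1. The only thing a player ever posts is a *vote* for an object it has just accepted. The algorithm knows $n$, $m$ and $f$, but not $\alpha$ or $\beta$.

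DISTILL drops candidates that receive too few votes. That is unsafe here, since the adversary can pause nearly all honest players. SIFT keeps two weightings of the objects instead. The distribution $r_t$ favors recent votes, and its mass on good objects grows quickly in rounds with many good votes. The score $s_t$ is a damped count of the rounds in which an object got a vote. It controls the total work in all other rounds.

> **Parameters:** $0<\epsilon\le\frac18$, $\ k=\lceil f\rceil+1$, $\ N=kn$, $\ \eta=\dfrac{\epsilon\ln n}{fn}$.
>
> **Shared variables** (functions of the billboard). Only the first $k$ votes of each player are counted. Let $v_t(j)$ be the number of counted votes for $j$ in round $t$. Initially $r_1$ is uniform and $s_1\equiv0$. After round $t$:
>
> 1. $r_{t+1}(j)=\dfrac{r_t(j)+\eta v_t(j)}{1+\eta\sum_iv_t(i)}$.
> 2. $s'(j)=s_t(j)+1$ if $v_t(j)>0$, and $s'(j)=s_t(j)$ otherwise.
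> 3. $s_{t+1}(j)=\dfrac{s'(j)}{1+\theta_ts'(j)}$, for the least $\theta_t\ge0$ that gives $\sum_js_{t+1}(j)^2\le N$.
>
> **An active player in round $t$** probes
>
> - with probability $1-3\epsilon$, an object drawn from $r_t$;
> - with probability $\epsilon$, an object drawn from $q_t(j)=s_t(j)^2/N$, with any missing mass spread uniformly;
> - with probability $\epsilon$, a uniformly random object;
> - with probability $\epsilon$, the latest vote of a uniformly random player (a random object if that player has none).
>
> If it accepts the object, it votes for it.

**Figure 1.** *Algorithm* SIFT. *The last kind of probe is needed only in Section 5.2.*

**Theorem 6** *If $1-\alpha\le f\le\ln n$, the cost of* SIFT *is at most*
$$\frac{\ln(1/\beta)+6\epsilon\ln n}{(1-5\epsilon)\ln(1+\epsilon\lambda)}+O\left(\epsilon^{-4}\left(\frac1{\alpha\beta n}+\frac{f+1}\alpha\right)\right).$$

We first compare this expression with Theorem 2.

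**Corollary 7** *Let $1-\alpha\le f\le\ln n$. With $\epsilon=1/8$,* SIFT *has cost $O\left(\frac1{\alpha\beta n}+\Psi\right)$. If also $\beta\ge1/n$, $f\ge n^{-o(1)}$ and $\lambda\to\infty$, then its cost is at most $(1+o(1))\Psi$ when $\epsilon\to0$ slowly enough.*

**Proof:** We have $1/\alpha\le1+f/\alpha$ and $f/\alpha\le\Psi$. Also $\Psi\ge1/2$, since $f\ge1/n$. So $(f+1)/\alpha=O(\Psi)$. The first claim now follows from
$$\ln(1/\beta)\le\ln n+\frac1{\beta n},\qquad \ln(1+\lambda/8)\ge\frac{\ln(1+\lambda)}8\ge\frac\alpha{16}.$$
Under the further assumptions, $\Psi\to\infty$ and $f/\alpha=o(\Psi)$. For fixed $\epsilon$ the second term of Theorem 6 is then $o(\Psi)$, and $\ln(1+\epsilon\lambda)=(1-o(1))\ln(1+\lambda)$. □

The analysis uses the following quantities for round $t$.

- $P_t$ is the number of active honest players.
- $g_t>0$ is the mass of $r_t$ on the good objects.
- $\gamma_t$ is the probability that an honest probe is good. Thus $\gamma_t\ge(1-3\epsilon)g_t$ and $\gamma_t\ge\epsilon\beta$.
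- $X_t$ is the number of honest players who probe a good object.
- $Y_t$ is the number of counted votes for bad objects.

The first three are determined by the past. Given the past, $X_t\sim\mathrm{Bin}(P_t,\gamma_t)$. An honest player accepts at most $k$ times, so all honest votes are counted.

Let $A=\epsilon^{-3}$. We call round $t$

- *light* if $P_t\gamma_t<A$;
- *unlucky* if it is not light and $X_t<(1-\epsilon)P_t\gamma_t$;
- *saturated* if $g_{t+1}>1/2$;
- *productive* if it is none of these.

We derive the theorem from bounds on the four kinds of rounds, and prove those bounds afterwards.

**Proof of Theorem 6:** Fix a finite horizon, and let $S$ be the expected number of honest probes up to it. By Chebyshev's inequality, a round that is not light is unlucky with conditional probability at most $1/(\epsilon^2A)=\epsilon$. So unlucky rounds contribute at most $\epsilon S$. Lemmas 8, 9 and 11 bound the productive, saturated and light rounds, and give
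$$(1-\epsilon)S\le\alpha n\cdot\frac{\ln(1/\beta)+6\epsilon\ln n}{(1-4\epsilon)\ln(1+\epsilon\lambda)}+(k+4)\alpha n+\frac{1+A}\epsilon\left(\frac1\beta+6N\right).$$
Divide by $(1-\epsilon)\alpha n$ and let the horizon grow. □

**Lemma 8** *In every execution,*
$$\sum_{t\text{ productive}}P_t\le\alpha n\cdot\frac{\ln(1/\beta)+6\epsilon\ln n}{(1-4\epsilon)\ln(1+\epsilon\lambda)}.$$

**Proof:** We first note that $\sum_tY_t\le3fn$. If $f\ge1$, there are at most $kn\le2fn$ counted votes in all. If $f<1$, at most $fn+2(1-\alpha)n\le3fn$ counted votes are for bad objects.

Let $b_t=\max\{g_t,1-g_t\}\geq 1/2$ and $z_t=g_t/b_t$. Then $z_1\ge\beta$, and $z_t\le1$ always. If round $t$ is saturated, then $z_{t+1}=1\ge z_t$. Otherwise
$$z_{t+1}=\frac{g_{t+1}}{1-g_{t+1}}\ge\frac{g_t+\eta X_t}{b_t+\eta Y_t}\ge z_t\left(1+\frac{\eta X_t}{g_t}\right)e^{-2\eta Y_t}.$$
Taking logarithms and summing over rounds gives
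$$\sum_{t\text{ not saturated}}\ln\left(1+\frac{\eta X_t}{g_t}\right)\le\ln\frac1\beta+6\eta fn=\ln\frac1\beta+6\epsilon\ln n.$$
All terms on the left are nonnegative. In a productive round, $X_t\ge(1-4\epsilon)P_tg_t$. Since $P_t\le\alpha n$ and $\eta\alpha n=\epsilon\lambda$, concavity of the logarithm gives
$$\ln\left(1+\frac{\eta X_t}{g_t}\right)\ge(1-4\epsilon)\frac{P_t}{\alpha n}\ln(1+\epsilon\lambda).$$
The lemma follows. □

**Lemma 9** $\ \mathbf E\sum_{t\text{ saturated}}P_t\le(k+4)\alpha n$.

**Proof:** An honest player active in round $t$ either accepts in that round or is active in round $t+1$. There are at most $k\alpha n$ honest acceptances. If round $t$ is saturated, then $\gamma_{t+1}\ge(1-3\epsilon)/2>1/4$. Hence
$$\sum_{t\text{ saturated}}P_t\le k\alpha n+4\sum_tP_{t+1}\gamma_{t+1}.$$
The expectation of the last sum is at most $\mathbf E\sum_tX_t\le\alpha n$. □

Light rounds require a property of the scores that holds for every sequence of votes. Think of $1/q_t(x)$ as the number of probes it takes to earn $x$ its next vote. The next lemma says that these numbers add up to only $O(N)$.

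**Lemma 10** *Suppose that object $x$ gets its first counted vote in round $t_0$. Then $q_t(x)>0$ for all $t>t_0$, and*
$$\sum_{t>t_0:\ v_t(x)>0}\frac1{q_t(x)}\le6N.$$

**Proof:** We first show that $\sum_t\theta_t\le1$. For $0\le\theta<\theta_t$, the minimality of $\theta_t$ gives
$$\frac d{d\theta}\sum_j\frac{s'(j)}{1+\theta s'(j)}=-\sum_j\left(\frac{s'(j)}{1+\theta s'(j)}\right)^2<-N.$$
So Step 3 of Figure 1 lowers the total score by at least $N\theta_t$. Step 2 raises it by at most $N$ over the whole execution. The total score is never negative, which proves the claim.

Write $s_t=s_t(x)$. Then $1/s_{t_0+1}=1+\theta_{t_0}$, and for $t>t_0$,
$$\frac1{s_{t+1}}=\frac1{s_t}+\theta_t-\frac{\mathbf 1[v_t(x)>0]}{s_t(s_t+1)}.$$
Therefore $0<1/s_t\le2$ for all $t>t_0$, and the subtracted terms sum to at most 2. Since $s_t\ge1/2$, we have $s_t(s_t+1)\le3s_t^2=3Nq_t(x)$. The bound follows. □

**Lemma 11** $\ \mathbf E\sum_{t\text{ light}}P_t\le\dfrac{1+A}\epsilon\left(\dfrac1\beta+6N\right)$.

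**Proof:** Consider a light round and a set of good objects that each honest probe hits with probability $w\le\gamma_t$. Given the past, some honest player hits the set with probability
$$1-(1-w)^{P_t}\ge\frac{P_tw}{1+P_tw}\ge\frac{P_tw}{1+A}.\tag{4}$$

Let $\tau$ be the first round with $X_\tau\ge1$, or $\infty$ if there is none. Apply (4) to the set of all good objects, for which $w\ge\epsilon\beta$. At most one round $t\le\tau$ has $X_t\ge1$, so
$$\mathbf E\sum_{t\le\tau,\ t\text{ light}}P_t\le\frac{1+A}{\epsilon\beta}.$$

Let $x$ be the good object of least index accepted by an honest player in round $\tau$. For $t>\tau$, apply (4) to $\{x\}$, for which $w\ge\epsilon q_t(x)$. In a light round this gives
$$P_t\le\frac{1+A}\epsilon\,\mathbf E\left[\frac{\mathbf 1[v_t(x)>0]}{q_t(x)}\ \middle|\ \text{the past}\right].$$
Sum over the light rounds $t>\tau$, take expectations, and use Lemma 10. □

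## 5 Extensions And Applications

### 5.1 Unlimited errors

For $f\ge\ln n$ we use the rule of [4], with advice taken only from current holders. Players announce each acceptance and each release, so the billboard lists at most one held object per player. With probability $\epsilon$, or if no holder is listed, an active player probes a uniformly random object. Otherwise it probes the object of a uniformly random listed holder.

**Theorem 12** *For every $f\le\infty$ and $0<\epsilon\le1/2$, this algorithm has cost at most*
$$\frac{\ln(\alpha n)}{(1-\epsilon)^2\alpha}+\frac2{\epsilon^2\alpha\beta n}+1.$$

**Proof:** Let $h_t$ be the number of honest players holding good objects at the start of round $t$. Each honest probe is good with probability at least $\epsilon\beta$. Order the probes within each round arbitrarily. The expected number of honest probes up to the $\lceil1/\epsilon\rceil$-th good one is at most $2/(\epsilon^2\beta)$, and at most $\alpha n$ more are made in that round. This accounts for all rounds with $h_t<1/\epsilon$.

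Now condition on the past of a round with $h=h_t\ge1/\epsilon$ and $P\ge1$ active honest players. At most $n-P$ holders are listed. So the number $X$ of good honest probes is $\mathrm{Bin}(P,\gamma)$ with $\gamma\ge(1-\epsilon)h/(n-P)$. Let $X'\sim\mathrm{Bin}(P-1,\gamma)$. By Jensen's inequality,
$$\mathbf E\ln\frac{h+X}h\ge\mathbf E\frac X{h+X}=P\gamma\,\mathbf E\frac1{h+1+X'}\ge\frac{P\gamma}{h+1+P\gamma}.$$
The last expression increases with $\gamma$, so it is at least
$$\frac{(1-\epsilon)Ph}{(h+1)(n-P)+Ph}\ge(1-\epsilon)\frac h{h+1}\cdot\frac Pn\ge(1-\epsilon)^2\frac Pn.$$
Over these rounds $\ln h_t$ grows by at most $\ln(\alpha n)$. They therefore contain at most $n\ln(\alpha n)/(1-\epsilon)^2$ honest probes in expectation. Divide by $\alpha n$. □

Taking $\epsilon=1/2$ completes the proof of (2). For $m=n$, letting $\epsilon\to0$ slowly matches Part 3 of Theorem 2.

Announcing releases matters only for the constant. If players follow the latest vote of a random player instead, then $\gamma\ge(1-\epsilon)h/n$. The same proof applies with $P/(n+P)\ge P/(2n)$ in place of $P/n$. So positive votes suffice throughout the range of (2).

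The case $f=\infty$ also addresses one reading of a question in [6] about objects that belong to players. Let each bad object be a seller who serves a customer well for a while and then cheats, and let customers stay with a seller until cheated. The cost of a customer is then, up to one, its number of bad transactions. With one reliable seller among $n$ and $\alpha\ge n^{-o(1)}$, the optimal average is $(1\pm o(1))\ln n/\alpha$.

### 5.2 Individual cost and the error-free model

**Corollary 13** *Let $1-\alpha\le f\le\ln n$, and suppose that at most half of the honest players hold bad objects at any time. Under* SIFT *with $\epsilon=1/8$, every honest player has expected cost $O\left(\frac1{\alpha\beta n}+\Psi\right)$. In particular, in the error-free model with $\alpha<1$, the choice $f=1-\alpha$ makes every honest player halt in expected time*
$$O\left(\frac1{\alpha\beta n}+\frac{\ln n}{\ln\left(1+\frac\alpha{1-\alpha}\ln n\right)}\right).$$

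**Proof:** The expected number of rounds with $P_t\ge\alpha n/4$ is at most four times the cost in Corollary 7. In every other round, at least $\alpha n/4$ honest players hold good objects. The last kind of probe in Figure 1 then lets an active player succeed with probability at least $\epsilon\alpha/4$. So a player is active in $O(1/\alpha)=O(\Psi)$ such rounds in expectation. □

Since $\ln(1+\alpha y)\ge\alpha\ln(1+y)$, this bound is never worse than (1) by more than a constant factor. For $\alpha\le1/\ln n$ it is $O\left(\frac1{\alpha\beta n}+\frac1\alpha\right)$. This removes a factor of order $\log n/\log\log n$ from the second term of (1), and matches the lower bound of [6] when $\beta\le\alpha$. In this range the choice $f=1$ gives the same bound with no knowledge of $\alpha$.

## 6 Conclusion and open problems

We have determined the average search time under adversarially placed honest errors, for one good object among $m\ge n$, $\alpha\ge n^{-1/2}$ and $f\ge\max\{1-\alpha,1/n\}$. For $m=n$ and constant $\alpha$, one error per player already forces the $\log n/\log\log n$ rounds of DISTILL. With $\ln n$ errors per player, nothing is asymptotically better than following a random holder.

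Several questions are not answered here. Our bounds need not match when $f<1-\alpha$, and they do not settle the error-free model for constant $\alpha$. We do not know the leading constant when $\alpha$ is constant and $f=c\ln n$ with $0<c<1$. SIFT needs to know $f$, and we do not know whether one algorithm can be optimal for all $f$ and $\alpha$ at once. Finally, we charge a player for every round it spends searching. If waiting were free and only probes were charged, the answer could be smaller.
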